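# A Short Proof of the Weak SDE Approximation of Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Z-score-normalized evolution strategies (ES) with step size $\alpha$ are approximated on finite horizons by a stochastic differential equation (SDE), with weak error $O(\alpha)$. The proof of this theorem by Yokoi and Sato [2026] establishes nondegeneracy of the noise, cuts off both processes near a deterministic trajectory, and estimates their exit probabilities. We prove the full theorem without these steps. The SDE is well posed because the kernel of the update covariance does not depend on the state. The weak error obeys one scalar recursion, obtained from the chain rule and one Taylor expansion. The argument applies to every Borel reward, so it also removes the assumptions of bounded reward and positive reward variance.

## 1 Introduction

Evolution strategies [Salimans et al., 2017] optimize a reward from its values at randomly perturbed parameters. With rewards standardized within each batch, they are now used to fine-tune large language models [Qiu et al., 2026]. Yokoi and Sato [2026] base their analysis of this algorithm on a weak approximation theorem (their Theorem 3.1): on a fixed horizon, ES and an SDE with the exact finite-batch coefficients give the same expectations up to $O(\alpha)$.

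A proof has to overcome three obstacles. (a) *Rough rewards*: the sampled update may be discontinuous in the parameter. (b) *The matrix square root*: the diffusion coefficient is the square root of a covariance, and the square-root map is not smooth at singular matrices. (c) *Unbounded test functions*: the test function and its two derivatives may grow polynomially. The original proof handles (a) by differentiating a Gaussian density, and we keep this step. It then proves that the covariance is positive definite and localizes both processes around the solution of an ordinary differential equation (ODE).

We instead compare the two laws directly, one step at a time. Both processes follow the same map $x\mapsto x+\alpha b(x)$, up to a residual of size $O(\alpha)$ whose conditional mean is $O(\alpha^2)$. This suffices for the theorem.

We make three contributions.

**(C1) Well-posedness without nondegeneracy.** The covariance has the same kernel at every state. Its square root is therefore locally Lipschitz, whether or not that kernel is trivial (Lemma 4.1).

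**(C2) Comparison without localization.** A weighted $C^2$ seminorm absorbs polynomial growth and reduces the weak error to one recursion (Lemmas 4.2 and 4.3). No auxiliary process, reference trajectory, or stopping time enters the comparison.

**(C3) Fewer hypotheses.** The reward need only be Borel measurable (Theorem 3.1). In particular, unbounded quadratic rewards are covered.

## 2 Related Work

**SDE approximation of ES.** The closest work is Yokoi and Sato [2026, Appendix A], to whom the theorem is due. We borrow, and prove again, three of their observations: the update has a state-independent bound, it can be written as a function of the sampled points alone, and its moments can be differentiated through the Gaussian density. They also use the equivalence of shifted Gaussian laws to transfer positivity of the reward variance between states. We apply that equivalence to the kernel of the covariance, which makes their variance lower bound unnecessary. Our estimate for matrix square roots is a case of an inequality of van Hemmen and Ando [1980], for which we include a standard eigenvector proof.

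**Stochastic modified equations.** Li et al. [2019] pass from one-step to finite-time weak errors using derivative estimates for the diffusion semigroup, under globally Lipschitz coefficients. Feng et al. [2017] and Hu et al. [2017] also use semigroup methods. It is known that the choice of diffusion coefficient does not affect first-order accuracy, and that the ODE attains the same order [Hu et al., 2017, Bréhier et al., 2024, Perko, 2025]. For the ODE comparison, Bréhier et al. [2024] estimate derivatives of the solution of the associated Kolmogorov equation. Our proof differentiates only one explicit map and needs no regularity theory for a flow or a semigroup.

**Comparison through a deterministic step.** Propagating test functions one step at a time is classical, as in the proof of the central limit theorem by Trotter [1959]. Gast et al. [2018] compose the test function with the mean one-step map in an induction for population models, over a fixed number of steps. Allmeier and Gast [2024] use iterates of the Euler map to obtain time-uniform bounds for stochastic approximation, assuming a compact parameter set, a stable attractor, and $C^3$ test functions. Our recursion uses this idea. With a submultiplicative weight it works on all of $\mathbb{R}^D$ for $C^2$ test functions, and it treats the sampled SDE and the algorithm by the same estimate.

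## 3 Formulation and Main Result

### 3.1 Problem Setting

Fix $D\ge1$, $N\ge2$, $\sigma,T>0$, a deterministic $\theta_0\in\mathbb{R}^D$, and a Borel function $R:\mathbb{R}^D\to\mathbb{R}$. For a batch $z=(z_1,\dots,z_N)\in(\mathbb{R}^D)^N$, let $\mu_R(z)$ and $s_R(z)$ be the mean and standard deviation, with divisor $N$, of $R(z_1),\dots,R(z_N)$. The Z-score weights are $F_n(z)=(R(z_n)-\mu_R(z))/s_R(z)$, taken to be zero if $s_R(z)=0$. They are Borel functions satisfying

$$
\sum_{n=1}^N F_n(z)=0,\qquad \sum_{n=1}^N F_n(z)^2\le N. \tag{1}
$$

We use no other property of the reward. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

### 3.2 The ES Update and Its SDE Model

Let $\epsilon=(\epsilon_1,\dots,\epsilon_N)$ be standard Gaussian in $(\mathbb{R}^D)^N$, and write $x+\sigma\epsilon$ for the batch $(x+\sigma\epsilon_n)_{n\le N}$. With independent copies $\epsilon^{(k)}$ of $\epsilon$, the ES iterates are

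$$
\theta_{k+1}=\theta_k+\alpha\,\hat g(\theta_k,\epsilon^{(k)}),\qquad
\hat g(x,\epsilon)=\frac1{\sigma N}\sum_{n=1}^N F_n(x+\sigma\epsilon)\,\epsilon_n. \tag{2}
$$

Set $b(x)=\mathbb{E}\hat g(x,\epsilon)$ and $\Sigma(x)=\operatorname{Cov}\hat g(x,\epsilon)$. These are the coefficients $b_N$ and $\Sigma_N$ of Yokoi and Sato [2026]. Let $A(x)$ be the positive semidefinite square root of $\Sigma(x)$, and let $W$ be a standard Wiener process in $\mathbb{R}^D$.

**Theorem 3.1** (First-order weak approximation of ES). *For every $\alpha>0$, the SDE*

$$
d\Theta_t^\alpha=b(\Theta_t^\alpha)\,dt+\sqrt\alpha\,A(\Theta_t^\alpha)\,dW_t,\qquad \Theta_0^\alpha=\theta_0, \tag{3}
$$

*has a unique strong solution, defined for all $t\ge0$. If $\varphi\in C^2(\mathbb{R}^D)$ and $\varphi,\nabla\varphi,\nabla^2\varphi$ grow at most polynomially, then there is a constant $C$, depending only on $R,D,N,\sigma,T,\theta_0,\varphi$, such that*

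$$
\max_{0\le k\le\lfloor T/\alpha\rfloor}\bigl|\mathbb{E}\varphi(\theta_k)-\mathbb{E}\varphi(\Theta^\alpha_{k\alpha})\bigr|\le C\alpha
\qquad\text{for all }0<\alpha\le1. \tag{4}
$$

Restricting to bounded $R$ with positive reward variance gives Theorem 3.1 of Yokoi and Sato [2026]. Section 4 states the three lemmas we need, and Appendix A contains the complete proof.

## 4 Theoretical Analysis

### 4.1 Analysis of the Coefficients

**Lemma 4.1** (Coefficient regularity). *(i) For all $x$ and $\epsilon$, $\|\hat g(x,\epsilon)\|\le\|\epsilon\|/(\sigma\sqrt N)$. (ii) The functions $b$ and $\Sigma$ are $C^2$, and they and their first two derivatives are bounded. (iii) The function $A$ is bounded and locally Lipschitz.*

The local Lipschitz property of $A$ serves only to make Equation (3) well posed. Its Lipschitz constants never enter the error estimate.

### 4.2 Analysis of a Single Step

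From now on $0<\alpha\le1$. By Lemma 4.1, we can choose a constant $L$ that bounds $\|b\|$, the norm of the Jacobian $\partial b$, and $\|\sum_i v_i\nabla^2b_i\|$ for all unit vectors $v$. Fix an integer $q\ge1$ and define, for $\psi\in C^2(\mathbb{R}^D)$,

$$
f(x)=x+\alpha b(x),\qquad w(x)=(1+\|x\|)^q,\qquad
[\psi]=\sup_x\frac{\|\nabla\psi(x)\|+\|\nabla^2\psi(x)\|}{w(x)}. \tag{5}
$$

The weight satisfies $w(x+y)\le w(x)w(y)$.

**Lemma 4.2** (Stability). *For every $\psi\in C^2(\mathbb{R}^D)$, we have $[\psi\circ f]\le(1+L\alpha)^{q+2}[\psi]$.*

**Lemma 4.3** (Consistency). *Let $(X_k)$ be either $(\theta_k)$ or $(\Theta^\alpha_{k\alpha})$. Whenever $[\psi]\le1$ and $(k+1)\alpha\le T$,*

$$
\bigl|\mathbb{E}\psi(X_{k+1})-\mathbb{E}\psi(f(X_k))\bigr|\le C\alpha^2,
$$

*where $C$ is independent of $\alpha$, $k$, and $\psi$.*

For either process, testing step $k+1$ with $\psi$ thus amounts to testing step $k$ with $\psi\circ f$, up to $O(\alpha^2)$. The new test function is larger by a factor of at most $1+O(\alpha)$. Over $T/\alpha$ steps the factors stay bounded and the errors sum to $O(\alpha)$.

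## 5 Discussion

**Simplification.** Table 1 compares the two proofs. The main saving is that we never show that either process stays near a deterministic path. The only multistep probabilistic estimate is a moment bound, which follows from the triangle inequality.

Table 1: **Comparison with the original proof.** Both proofs obtain the regularity of $b$ and $\Sigma$ from the Gaussian density.

| | Yokoi and Sato [2026] | This work |
|---|---|---|
| Regularity of $A$ | Variance lower bound, positive definiteness, smoothness of the matrix square root | Constant kernel, one eigenvector identity |
| Auxiliary dynamics | ODE, cut-off chain, cut-off SDE | None |
| Martingale estimates | Discrete and continuous maximal inequalities | Moments of an Itô integral within one step |
| Error propagation | Four Gronwall arguments | One scalar recursion |
| Removal of the cut-off | Couplings and exit probabilities | Not needed |

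**Other shaping rules.** Since only Equation (1) and measurability are used, the theorem holds for any Borel weights satisfying that equation. Rank weights that are centered to sum to zero and scaled to lie in $[-1,1]$ are one example.

**Limitations.** As in the original theorem, the constant depends on $D$, $N$, $\sigma$, and $T$, and the bound does not single out the diffusion covariance. Indeed, our argument applies to every bounded, locally Lipschitz $A$, including $A=0$. We do not treat the separate second-order result with corrected drift [Yokoi and Sato, 2026, Theorem A.3].

## 6 Conclusion

The first-order SDE approximation of Z-score-normalized ES follows from the regularity of Gaussian averages, a constant-kernel observation, and a one-step recursion. The proof retains the full class of test functions and allows an arbitrary Borel reward.

## A Weak Approximation (Theorem 3.1)

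This appendix proves the three lemmas and then the theorem. We use two textbook facts from Itô calculus.

**(F1)** An SDE with bounded, locally Lipschitz coefficients and a deterministic initial value has a unique strong solution for all times [Mao, 2007, Chapter 2, Theorem 3.4].

**(F2)** If $H$ is a progressively measurable matrix process with $\|H\|_F\le\kappa$, then $\int H\,dW$ is a martingale and $\|\int_s^tH\,dW\|_{L^p}\le c_p\,\kappa\sqrt{t-s}$ for $p\ge2$, where $c_p$ depends only on $p$ [Mao, 2007, Chapter 1, Theorem 7.1].

Constants $C$ and $C_p$ may change between occurrences. They depend only on the fixed data of Section 3.1, on $q$, and, for $C_p$, on $p$.

### A.1 Coefficient Regularity (Lemma 4.1)

*Proof.* Part (i) follows from Cauchy–Schwarz and Equation (1).

For (ii), put $G(z)=(\sigma^2N)^{-1}\sum_nF_n(z)z_n$. The weights sum to zero, so $\hat g(x,\epsilon)=G(x+\sigma\epsilon)$. For $U=G$ or $U=GG^\top$, shifting the Gaussian density gives

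$$
\mathbb{E}\,U(x+h+\sigma\epsilon)
=\mathbb{E}\left[U(x+\sigma\epsilon)\exp\left(\frac{h^\top\sum_n\epsilon_n}{\sigma}-\frac{N\|h\|^2}{2\sigma^2}\right)\right].
$$

By (i), the integrand on the right and its first two $h$-derivatives are bounded by the integrable function $Ce^{C\|\epsilon\|}$, uniformly in $x$ and $\|h\|<1$. Differentiation under the expectation shows that $b$ and $\mathbb{E}[\hat g\hat g^\top]$ are $C^2$, with bounded derivatives of orders zero through two. The same follows for $\Sigma=\mathbb{E}[\hat g\hat g^\top]-bb^\top$.

For (iii), $A$ is bounded because $\|A\|_F^2=\operatorname{Tr}\Sigma$. A vector $v$ lies in $\ker\Sigma(x)$ exactly when $v^\top G(x+\sigma\epsilon)$ is almost surely constant. Since $x+\sigma\epsilon$ has a positive density, this means that $v^\top G$ is constant Lebesgue-almost everywhere, a condition that does not involve $x$. Hence all the symmetric matrices $\Sigma(x)$ and $A(x)$ have a common kernel and a common range $V$.

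On a given closed ball, continuity and compactness yield $c>0$ such that $\Sigma(x)\succeq c^2I$ on $V$, and so $A(x)\succeq cI$ on $V$. For $x,y$ in the ball with $A(x)\ne A(y)$, take a unit eigenvector $v$ of $A(x)-A(y)$ whose eigenvalue satisfies $|\lambda|=\|A(x)-A(y)\|$. Then $v\in V$, because $\lambda\ne0$, and

$$
v^\top\bigl(\Sigma(x)-\Sigma(y)\bigr)v=\|A(x)v\|^2-\|A(y)v\|^2=\lambda\,v^\top\bigl(A(x)+A(y)\bigr)v.
$$

Therefore $2c\,\|A(x)-A(y)\|\le\|\Sigma(x)-\Sigma(y)\|\le C\|x-y\|$. □

By (F1), Equation (3) has a unique global strong solution.

### A.2 Stability (Lemma 4.2)

*Proof.* Fix $x$, and write $J=I+\alpha\,\partial b(x)$, $v=\nabla\psi(f(x))$, and $H=\nabla^2\psi(f(x))$. By the chain rule,

$$
\nabla(\psi\circ f)(x)=J^\top v,\qquad
\nabla^2(\psi\circ f)(x)=J^\top HJ+\alpha\sum_iv_i\nabla^2b_i(x).
$$

The sum of their norms is at most

$$
(1+2L\alpha)\|v\|+(1+L\alpha)^2\|H\|\le(1+L\alpha)^2[\psi]\,w(f(x)).
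$$

Finally, $w(f(x))\le w(x)\,w(\alpha b(x))\le(1+L\alpha)^qw(x)$. □

### A.3 Consistency (Lemma 4.3)

*Proof.* Let $\mathcal F_k$ be the past of the process up to step $k$, which for the SDE means time $k\alpha$. Put $Y_k=f(X_k)$ and $\xi_k=X_{k+1}-Y_k$. We first check that both processes satisfy

$$
\|\xi_k\|_{L^p}\le C_p\alpha\quad(p\ge2),\qquad
\bigl\|\mathbb{E}[\xi_k\mid\mathcal F_k]\bigr\|_{L^2}\le C\alpha^2. \tag{6}
$$

For ES, $\xi_k=\alpha\{\hat g(\theta_k,\epsilon^{(k)})-b(\theta_k)\}$ has conditional mean zero, and Lemma 4.1(i) gives the moment bound. For the SDE,

$$
\xi_k=\int_{k\alpha}^{(k+1)\alpha}\bigl\{b(\Theta^\alpha_t)-b(\Theta^\alpha_{k\alpha})\bigr\}\,dt
+\sqrt\alpha\int_{k\alpha}^{(k+1)\alpha}A(\Theta^\alpha_t)\,dW_t.
$$

Boundedness of the coefficients and (F2) give $\|\Theta^\alpha_t-\Theta^\alpha_{k\alpha}\|_{L^p}\le C_p\alpha$ on this interval. As $b$ is Lipschitz, the first term has $L^p$ norm at most $C_p\alpha^2$. By (F2), the second has conditional mean zero and $L^p$ norm at most $C_p\alpha$. This proves Equation (6).

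Since $Y_k=\theta_0+\alpha\sum_{j\le k}b(X_j)+\sum_{j<k}\xi_j$ and $(k+1)\alpha\le T$, the triangle inequality gives $\|Y_k\|_{L^p}\le\|\theta_0\|+T(L+C_p)$. Thus $w(Y_k)$ and $w(\xi_k)$ have $L^4$ norms at most $C$. All expectations below are finite, because $[\psi]\le1$ forces $\psi$ to grow at most polynomially.

On the segment from $Y_k$ to $Y_k+\xi_k$, we have $\|\nabla^2\psi\|\le w(Y_k)w(\xi_k)$. Taylor's formula therefore gives

$$
\bigl|\psi(X_{k+1})-\psi(Y_k)-\nabla\psi(Y_k)^\top\xi_k\bigr|\le\tfrac12\,w(Y_k)\,w(\xi_k)\,\|\xi_k\|^2.
$$

The vector $\nabla\psi(Y_k)$ is $\mathcal F_k$-measurable and has norm at most $w(Y_k)$. Taking expectations and using Hölder's inequality and Equation (6), we obtain

$$
\begin{aligned}
\bigl|\mathbb{E}\psi(X_{k+1})-\mathbb{E}\psi(Y_k)\bigr|
&\le\|w(Y_k)\|_{L^2}\,\bigl\|\mathbb{E}[\xi_k\mid\mathcal F_k]\bigr\|_{L^2}
+\tfrac12\|w(Y_k)\|_{L^4}\,\|w(\xi_k)\|_{L^4}\,\|\xi_k\|_{L^4}^2\\
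&\le C\alpha^2. \qquad\square
\end{aligned}
$$

### A.4 Proof of Theorem 3.1

Existence and uniqueness were shown in Appendix A.1. Choose $q$ so that $[\varphi]<\infty$, and rescale $\varphi$ so that $[\varphi]\le1$. Define

$$
d_k=\sup_{[\psi]\le1}\bigl|\mathbb{E}\psi(\theta_k)-\mathbb{E}\psi(\Theta^\alpha_{k\alpha})\bigr|,
$$

so that $d_0=0$. For $(k+1)\alpha\le T$, apply Lemma 4.3 to both processes and then Lemma 4.2 to $\psi\circ f$. This gives

$$
d_{k+1}\le(1+L\alpha)^{q+2}d_k+2C\alpha^2\le(1+K\alpha)\,d_k+K\alpha^2,
$$

with $K$ independent of $k$ and of $\alpha\in(0,1]$. Equivalently, $d_{k+1}+\alpha\le(1+K\alpha)(d_k+\alpha)$. Hence, for every $k\le\lfloor T/\alpha\rfloor$,

$$
\bigl|\mathbb{E}\varphi(\theta_k)-\mathbb{E}\varphi(\Theta^\alpha_{k\alpha})\bigr|\le d_k\le(e^{KT}-1)\,\alpha. \qquad\square
$$
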